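# Approximation Schemes for Regularized Constrained Stackelberg Problems and the Geometry of the Leader's Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ε-regularized weak Stackelberg problem in which the leader's constraints must hold for every ε-optimal reaction of the follower. The follower mixes finitely many actions and the data are biaffine. The leader chooses in a polytope mapped into the unit ball of a Banach space $E$, and his cost and constraints are bounded and Lipschitz for the norm of $E$. An additive error $\eta$ is allowed in the cost and in the constraints. Under the randomized Exponential Time Hypothesis, we prove that the problem has a fully polynomial approximation scheme if and only if $E$ is finite dimensional, a randomized scheme with time $F(\eta)\cdot\mathrm{poly}$ if and only if $E$ is superreflexive, and a quasi-polynomial scheme if and only if $E$ has finite cotype. The hypothesis is needed only for the "only if" parts. The running times depend on ε and on the follower's cost only through their bit length. For bimatrix games with any number of constraints we obtain a randomized polynomial scheme with exponent $O(\eta^{-2}\log(1/\eta))$, and this order is optimal under the same hypothesis.

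## 1. Introduction

Let $X$ and $Y$ be the strategy sets of a leader and a follower, $f_1$ and $f_2$ their costs, and $g_1$ the leader's constraint function. For $\varepsilon>0$, the regularized constrained Stackelberg problem is

$$(S_\varepsilon):\qquad \inf_{x\in K_\varepsilon}\ \sup_{y\in M_2(x,\varepsilon)} f_1(x,y),$$

where

$$M_2(x,\varepsilon)=\Big\{y\in Y: f_2(x,y)\le \inf_{y'\in Y} f_2(x,y')+\varepsilon\Big\}$$

and

$$K_\varepsilon=\Big\{x\in X:\sup_{y\in M_2(x,\varepsilon)} g_1(x,y)\le 0\Big\}.$$

The leader thus protects both his cost and his constraints against all nearly optimal reactions. Aboussoror and Loridan [1], extending work of Loridan and Morgan [14], studied this problem in general spaces. Under compactness, continuity, convexity and qualification assumptions, they proved that it has a solution and that its value tends to that of the unregularized problem as $\varepsilon\to0$.

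Their results leave the question of whether $(S_\varepsilon)$ can be solved at a reasonable cost. There are two difficulties. The set $K_\varepsilon$ is nonconvex even for biaffine data. Moreover, the marginal functions can have slopes of order $1/\varepsilon$, so the problem becomes ill conditioned as $\varepsilon\to0$.

Wiesemann, Tsoukalas, Kleniati and Rustem [20] gave a convergent discretization method for ε-approximations of pessimistic problems. Besançon, Anjos and Brotcorne [5] gave disjunctive reformulations of a near-optimal robust model. For unregularized linear problems, Henke, Lefebvre, Schmidt and Thürauf [9] showed that coupling constraints can be removed by enlarging the lower level problem. The closest complexity results are those of Gan, Han, Wu and Xu [8]. They treat bimatrix games with pure, strictly ε-optimal reactions and no coupling constraints. They give a quasi-polynomial scheme and exclude a fully polynomial one unless P = NP.

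We answer the question when the follower mixes finitely many actions, $f_1$ and $f_2$ are biaffine, and $g_1$ is the maximum of arbitrarily many biaffine functions. The smallness of ε turns out to be harmless. What matters is the Banach space $E$ in which the *leader's* functions are Lipschitz. Let $L$ be the input length and $\eta$ the error allowed in the cost and the constraints. Under the randomized Exponential Time Hypothesis, the classification is as follows.

| Running time | Attainable exactly when $E$ | Examples |
|---|---|---|
| $(L/\eta)^{O(1)}$ | is finite dimensional | $\mathbb R^d$ |
| $F(\eta)L^{O(1)}$ | is superreflexive | also $L_r$ and $W^{1,r}$, $1<r<\infty$ |
| quasi-polynomial for each $\eta$ | has finite cotype | also $L_1$ and spaces of measures |

In all remaining spaces, such as $L_\infty$ and $C[0,1]$, the problem is NP-hard for $\eta=1/128$. We also determine the optimal order of the exponent for bimatrix games and for Euclidean data. To our knowledge, both the classification and the polynomial scheme for $(S_\varepsilon)$ with an unbounded number of coupling constraints are new.

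The method closest to ours is that of Diakonikolas, Kane and Manurangsi [7]. They learn halfspaces by guessing correct examples for a mistake-bounded algorithm, and they find a computational gap between $L_r$ margins and $L_\infty$ margins. The role of martingale inequalities in online convex learning is also known [19]. These ideas do not apply directly here, because the follower's optimality conditions have no margin independent of ε. Our main tool, Proposition 2.3.2, obtains a cut with a margin from the sole fact that the follower's regret is nonnegative. Other borrowed ideas are credited where they are used.

Section 2 states the results and proves this tool. Section 3 constructs the approximation schemes. Section 4 proves the lower bounds.

## 2. The ε-Regularized Problem over a Banach Space

### 2.1. Notations and Definitions

We write $\Delta_m$ for the probability simplex of $\mathbb R^m$, $e_1,\dots,e_m$ for its vertices, and $B_E$ for the closed unit ball of a real Banach space $E$. As in [1], let

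$$w_1(x,\varepsilon)=\max_{y\in M_2(x,\varepsilon)}f_1(x,y),\qquad u(x,\varepsilon)=\max_{y\in M_2(x,\varepsilon)}g_1(x,y),\qquad v_1(\varepsilon)=\inf_{x\in K_\varepsilon}w_1(x,\varepsilon).$$

A function $h$ on $\mathbb R^n\times\Delta_m$ is *biaffine* if $h(x,y)=\sum_j y_jh(x,e_j)$ and each $h(\cdot,e_j)$ is affine. Throughout, $1/\eta$ is an integer at least 2.

**Definition 2.1.1.** A point $x\in X$ is an *η-solution* to $(S_\varepsilon)$ if

$$u(x,\varepsilon)\le\eta\qquad\text{and}\qquad w_1(x,\varepsilon)\le v_1(\varepsilon)+\eta .$$

**Definition 2.1.2.** An *α-tree of height $H$* in $E$ is a family $(z_w)$, indexed by the binary words of length at most $H$, such that

$$z_w=\tfrac12(z_{w0}+z_{w1}),\qquad \|z_{w0}-z_{w1}\|\ge\alpha$$

for every word $w$ of length less than $H$.

**Definition 2.1.3.** The space $E$ is *superreflexive* if it has an equivalent uniformly convex norm. It has *cotype* $q\in[2,\infty)$ if there is a constant $C$ such that

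$$\Big(\sum_i\|z_i\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_i r_iz_i\Big\|$$

for all finite families $(z_i)$ in $E$. Here and below, the $r_i$ are independent uniform signs.

We use four classical results.

$(B_1)$ If $E$ is superreflexive, there are $C,q<\infty$ such that every α-tree in $B_E$ has height at most $C\alpha^{-q}$ (Pisier [18]).

$(B_2)$ If $E$ is not superreflexive, then for every $k$ there are $z_1,\dots,z_k\in B_E$ and $\xi_1,\dots,\xi_k\in B_{E^*}$ with $\xi_i(z_l)=1/2$ for $l\le i$ and $\xi_i(z_l)=0$ for $l>i$ (James [11]).

$(B_3)$ If $E$ has cotype $q$, there is $C$ such that, for every subspace $V\subset E$ of dimension at most $n$ and all $\xi_1,\dots,\xi_k\in B_{V^*}$,

$$\mathbb E\Big\|\sum_i r_i\xi_i\Big\|_{V^*}\le C\log(n+1)\,k^{1-1/q}.$$

This is the duality between type and cotype combined with Pisier's logarithmic bound on the $K$-convexity constant; see [16].

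$(B_4)$ If $E$ has no finite cotype, then for every $k$ there are $z_1,\dots,z_k\in E$ with

$$\tfrac12\max_i|a_i|\le\Big\|\sum_i a_iz_i\Big\|\le\max_i|a_i|\qquad\text{for all }a\in\mathbb R^k$$

(Maurey and Pisier [15]).

### 2.2. Assumptions and Main Results

Every instance is assumed to satisfy the following two conditions.

$(A_1)$ The set $X\subset\mathbb R^n$ is a bounded polyhedron given by rational inequalities, $Y=\Delta_m$, the number $\varepsilon>0$ is rational, and $f_2$ is biaffine with rational coefficients.

$(A_2)$ We have $f_1=h_0$ and $g_1=\max_{1\le i\le p}h_i$, where the $h_i$ are biaffine with rational coefficients and $|h_i|\le1$ on $X\times Y$. The set $K_\varepsilon$ is nonempty.

Then $(S_\varepsilon)$ has a solution [1, Proposition 2.3.1]. The numbers $n,m,p$ are unrestricted, and $L$ denotes the bit length of the data, including ε. An *$E$-instance* is an instance that also satisfies:

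$(A_E)$ There is an affine map $T:\mathbb R^n\to E$ with $T(X)\subset B_E$ and

$$|h_i(x,y)-h_i(x',y)|\le\|Tx-Tx'\|\qquad(0\le i\le p,\ \ x,x'\in X,\ \ y\in Y).$$

For example, $X$ may be a discretization, of any size, of a strategy set in $B_E$. The map $T$ is not part of the input. No bound and no Lipschitz condition is imposed on $f_2$.

An *approximation scheme* for a class of instances is an algorithm which, given an instance of the class and η, returns an η-solution with probability at least $2/3$. The lower bounds use the randomized form of the Exponential Time Hypothesis [10]:

(ETH) There is $\delta_0>0$ such that no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta_0N})$ with error probability at most $1/3$.

**Theorem 2.2.1.** *Let $E$ be a Banach space.*

(i) *If $E$ is finite dimensional, the $E$-instances have a scheme with time $(L/\eta)^{O(1)}$.*

(ii) *If $E$ is superreflexive, they have a scheme with time $F(\eta)L^{O(1)}$ for some function $F$.*

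(iii) *If $E$ has finite cotype, they have a scheme with time $\exp((\log L)^{O(1)})$ for each fixed η.*

*The schemes in* (i) *and* (iii) *can be taken deterministic. Under* (ETH), *the converse of each of* (i), (ii) *and* (iii) *holds, even for randomized schemes.*

**Theorem 2.2.2.** *Put $\chi(\eta)=\eta^{-2}\log(1/\eta)$.*

(i) *The instances with $X=\Delta_n$ have a scheme with time $n^{O(\chi(\eta))}(L/\eta)^{O(1)}$. Under* (ETH), *there are $c,\eta_0>0$ such that time $O(L^{c\chi(\eta)})$ is impossible for every fixed $\eta\le\eta_0$.*

(ii) *Consider the instances in which $X$ and the gradients of all $h_i(\cdot,e_j)$ lie in the Euclidean unit ball. They have a scheme with time $2^{O(\chi(\eta))}L^{O(1)}$. Under* (ETH), *they have none with time $2^{o(\chi(\eta))}L^{O(1)}$.*

All the lower bounds hold for each fixed rational $\varepsilon>0$ and with $f_1=0$.

*Remark 2.2.1.* Exact feasibility can be obtained by tightening the constraints. Suppose that some $x$ has $u(x,\varepsilon)\le-\eta$. Replace $h_i$ by $(h_i+\eta)/2$ for $i\ge1$, and compute an $\eta/2$-solution. It belongs to the original set $K_\varepsilon$, and its cost exceeds that of any such $x$ by at most $\eta/2$.

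### 2.3. Reduction to Disjunctive Systems

Put $\alpha=\eta/11$. Let $Y_\alpha$ be the set of points of $Y$ having at most three nonzero coordinates, all multiples of α. As in [6], we enumerate an exact best reaction of the follower. For $j\in\{1,\dots,m\}$ let

$$P_j=\{x\in X: f_2(x,e_j)\le f_2(x,e_l)\ \text{ for all } l\}.$$

Fix $j$ with $P_j\ne\emptyset$ and a level $c\in\alpha\mathbb Z\cap[-1,1]$. For $t=(i,y)$ in $I=\{0,\dots,p\}\times Y_\alpha$, define the affine functions

$$s_t(x)=1-\frac{f_2(x,y)-f_2(x,e_j)}{\varepsilon},\qquad
b_t(x)=\begin{cases}h_0(x,y)-c,& i=0,\\ h_i(x,y),& i\ge1.\end{cases}$$

We call these data the system $\Sigma(j,c)$. The number of systems and their bit length $\Lambda$ are $(L/\eta)^{O(1)}$. Since the follower's regret is nonnegative,

$$s_t\le1\quad\text{on }P_j. \tag{1}$$

Also $|b_t|\le2$ on $X$. For an $E$-instance and $x,x'\in X$,

$$\rho(x,x'):=\max_{t\in I}|b_t(x)-b_t(x')|\le\|Tx-Tx'\|\le2. \tag{2}$$

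**Definition 2.3.1.** A point $x\in P_j$ is an *exact point* of $\Sigma(j,c)$ if, for each $t$, $s_t(x)\le0$ or $b_t(x)\le0$. It is a *relaxed point* if, for each $t$, $s_t(x)\le\alpha$ or $b_t(x)\le2\alpha$.

**Proposition 2.3.1.**

(i) *Some system $\Sigma(j,c)$ with $c\le v_1(\varepsilon)+\alpha$ has an exact point.*

(ii) *Every relaxed point $x$ of $\Sigma(j,c)$ satisfies $u(x,\varepsilon)\le10\alpha$ and $w_1(x,\varepsilon)\le c+10\alpha$.*

*Proof.* (i) Let $x^*$ solve $(S_\varepsilon)$. Choose $j$ with $x^*\in P_j$ and put $c=\alpha\lceil v_1(\varepsilon)/\alpha\rceil$. If $t=(i,y)$ and $s_t(x^*)>0$, then $y\in M_2(x^*,\varepsilon)$, and so $b_t(x^*)\le0$.

(ii) Fix $i$. The set $M_2(x,\varepsilon)$ is a simplex cut by one halfspace. Hence $h_i(x,\cdot)$ attains its maximum on this set at a point $y$ with at most two nonzero coordinates.

Round each coordinate of $(1-2\alpha)y$ down to a multiple of α. Put the missing mass, which is at most $4\alpha$, on $e_j$. This gives $y'\in Y_\alpha$ with $\|y-y'\|_1\le8\alpha$. Each pure action has nonnegative regret and $e_j$ has regret zero, so

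$$f_2(x,y')-f_2(x,e_j)\le(1-2\alpha)\varepsilon .$$

For $t=(i,y')$ we get $s_t(x)\ge2\alpha>\alpha$, hence $b_t(x)\le2\alpha$. The result follows from $h_i(x,y)\le h_i(x,y')+8\alpha$. ∎

It therefore suffices to solve the following task:

(R) Given one system, return either a relaxed point or nothing. If the system has an exact point, return a relaxed point with probability at least $2/3$.

Indeed, apply (R) to every system and keep a returned point with the smallest $c$. By Proposition 2.3.1, it is an η-solution with probability at least $2/3$.

Until the end of Section 3 we fix one system and write $P=P_j$. For $z\in\mathbb R^n$ let

$$J(z)=\{t\in I:b_t(z)>\alpha\},$$

$$C(z)=\{x\in P:\ s_t(x)\le\alpha\ \text{ for }t\in J(z),\quad b_t(x)\le2\alpha\ \text{ for }t\notin J(z)\}.$$

Every point of the polytope $C(z)$ is a relaxed point. To *test* $z$ means to look for a point of $C(z)$ by linear programming and, if there is one, to stop and return it.

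**Proposition 2.3.2.** *Let $z$ be a rational point.*

(i) *If $x^*$ is an exact point and $\rho(z,x^*)\le\alpha$, then $x^*\in C(z)$.*

(ii) *If $C(z)=\emptyset$, one can draw in polynomial time a random function $\varphi\in\operatorname{conv}\{\pm b_t:t\in I\}$ such that, for every exact point $x^*$,*

$$\Pr\big[\varphi(x^*)>\varphi(z)+\alpha\big]\ge\alpha/4 .$$

*The bit length of $\varphi$ is $\Lambda^{O(1)}$, independently of $z$.*

*Proof.* Write $J=J(z)$.

(i) If $t\in J$, then $b_t(x^*)>0$, so $s_t(x^*)\le0$. If $t\notin J$, then $b_t(x^*)\le2\alpha$.

(ii) By linear programming duality, there is a probability vector λ on $I$ such that

$$\sum_{t\in J}\lambda_t\big(s_t(x)-\alpha\big)+\sum_{t\notin J}\lambda_t\big(b_t(x)-2\alpha\big)>0\qquad\text{for all }x\in P. \tag{3}$$

It is computed from a linear program that depends on $z$ only through $J$, so its length is $\Lambda^{O(1)}$. Toss a fair coin.

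- On heads, draw $t\in J$, giving each $t$ probability at least $\mu_t/2$, where $\mu_t=\lambda_t/\lambda(J)$. Put $\varphi=-b_t$. The factor $1/2$ allows the draw to be made with polynomially many fair coins.
- On tails, put $\varphi=\sum_{t\notin J}\lambda_tb_t\big/\lambda(I\setminus J)$.

If the required denominator is zero, put $\varphi=0$.

At $x^*$, one of the two sums in (3) is positive. If the second is positive, then tails gives $\varphi(x^*)>2\alpha$ and $\varphi(z)\le\alpha$. If the first is positive, then (1) gives

$$\alpha<\sum_{t\in J}\mu_ts_t(x^*)\le\mu\{t\in J:s_t(x^*)>0\}.$$

With probability at least $\alpha/4$ we then get heads and draw an index $t$ with $s_t(x^*)>0$. For this index, $b_t(x^*)\le0$ and $b_t(z)>\alpha$, so $\varphi=-b_t$ has the required property. ∎

Once an exact point $x^*$ is fixed, we call a draw *good* if $\varphi(x^*)>\varphi(z)+\alpha$. Consider a procedure that makes at most $D$ draws, possibly adaptively. By successive conditioning, all its draws are good with probability at least $(\alpha/4)^D$. Consequently:

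(G) Among $2(4/\alpha)^D$ independent runs, at least one has only good draws, with probability at least $1-e^{-2}>2/3$.

*Remark 2.3.1.* The difficulty of $(S_\varepsilon)$ comes from the number $p$ of coupling constraints. For $x\in P_j$, duality gives

$$\max_{y\in M_2(x,\varepsilon)}h_i(x,y)=\min_{\theta_i\ge0}\ \max_l\Big\{h_i(x,e_l)+\theta_i\Big(1-\frac{f_2(x,e_l)-f_2(x,e_j)}{\varepsilon}\Big)\Big\}.$$

The term $l=j$ shows that an optimal $\theta_i$ is at most 2. Rounding it up to a multiple of η costs at most η. Thus $m(2/\eta+1)^{p+1}$ linear programs yield an η-solution. For fixed $p$, this is a fully polynomial scheme in every space.

## 3. The Approximation Schemes

### 3.1. Superreflexive Spaces

The following procedure tries to construct an α-tree. It uses neither the map $T$ nor the norm of $E$. Its recursion resembles those used for online learning with a consistency oracle [4, 12].

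For an integer $H\ge0$ and a polytope $R\subset P$, define $\mathrm{Grow}(H,R)$ as follows. If $H=0$, return a vertex of $R$, or abort the whole run if $R$ is empty. If $H\ge1$:

1. Compute $z_0=\mathrm{Grow}(H-1,R)$.
2. Test $z_0$. A successful test ends the whole run.
3. Draw φ by Proposition 2.3.2 at $z_0$, and put $R'=\{x\in R:\varphi(x)\ge\varphi(z_0)+\alpha\}$.
4. Compute $z_1=\mathrm{Grow}(H-1,R')$ and return $(z_0+z_1)/2$.

**Proposition 3.1.1.** *Suppose that $B_E$ contains no α-tree of height $H$. Then, for $E$-instances,* (R) *can be solved in time $(4/\alpha)^{O(2^H)}\Lambda^{O(1)}$, with absolute implied constants.*

*Proof.* We first show by induction that, if $\mathrm{Grow}(H',R)$ returns $z$, then $z\in R$ and $Tz$ is the root of an α-tree of height $H'$ in $B_E$. This is clear for $H'=0$. For the inductive step, $z_1\in R'$ and (2) give

$$\|Tz_1-Tz_0\|\ge\varphi(z_1)-\varphi(z_0)\ge\alpha .$$

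The two trees can therefore be joined at the midpoint of their roots. The midpoint of $z_0$ and $z_1$ lies in $R$ by convexity.

It follows that $\mathrm{Grow}(H,P)$ never reaches its final return: it either aborts or makes a successful test. It makes fewer than $2^H$ draws. If $x^*$ is an exact point and all draws are good, every polytope that occurs contains $x^*$, and the run does not abort. By (G), $2(4/\alpha)^{2^H}$ runs solve (R).

It remains to bound the lengths of the numbers. Multiply each added inequality by a common denominator of the coefficients of φ. Its left side then has integer coefficients of length $\Lambda^{O(1)}$. Its right side lies in $D^{-1}\mathbb Z$, where $D$ is a common denominator of α and of all points computed so far.

By Cramer's rule, computing a new vertex multiplies $D$ by an integer of length $\Lambda^{O(1)}$. Computing a midpoint multiplies it by 2. A run computes fewer than $2^{H+1}$ points, all in the bounded set $P$. Hence all numbers have length at most $2^H\Lambda^{O(1)}$, and a run takes time $2^{O(H)}\Lambda^{O(1)}$. ∎

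By $(B_1)$, this proves Theorem 2.2.1(ii) with $F(\eta)=\exp\exp(C\eta^{-q})$, where $C$ and $q$ depend only on $E$.

### 3.2. Spaces of Finite Cotype and Spaces of Finite Dimension

Call a finite set $Z\subset P$ an *α-net* if every $x\in P$ satisfies $\rho(z,x)\le\alpha$ for some $z\in Z$. By Proposition 2.3.2(i), testing all points of an α-net solves (R) deterministically. Combining a net with linear programs is the approach of [8] on the simplex. Here the net must be built without access to $T$.

Let $1/\delta$ be a positive integer. For $S=(t_1,\dots,t_k)\in I^k$ and $v\in(\delta\mathbb Z\cap[-2,2])^k$, compute one point $z_{S,v}$ of

$$\{x\in P:\ |b_{t_i}(x)-v_i|\le\delta,\ \ i=1,\dots,k\}$$

whenever this polytope is nonempty.

**Proposition 3.2.1.** *If $E$ has cotype $q$, then for $E$-instances an α-net can be constructed in time*

$$\exp\Big(C\big(\eta^{-1}\log(L/\eta)\big)^{q+2}\Big),$$

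*where $C$ depends only on $E$ and $q$.*

*Proof.* We adapt the sampling and minimax argument of Moran and Yehudayoff [17]. Take $\delta=\alpha/4$.

Let $V$ be the span of $T(X)-T(X)$, so that $\dim V\le n$. Every vector of $V$ is a multiple of some $Tx-Tx'$ with $x,x'\in X$. By (2), there are thus $\xi_t\in B_{V^*}$ with

$$b_t(x)-b_t(x')=\xi_t(Tx-Tx')\qquad(x,x'\in X).$$

Fix $\bar x\in P$ and put $d_t(x)=|b_t(x)-b_t(\bar x)|\in[0,2]$. Let μ be a probability on $I$, and draw $t_1,\dots,t_k$ independently from μ. Symmetrization, the contraction principle [13, Theorem 4.12] and $(B_3)$ give

$$\mathbb E\sup_{x\in P}\Big|\sum_t\mu_td_t(x)-\frac1k\sum_{i=1}^kd_{t_i}(x)\Big|
\le\frac8k\,\mathbb E\Big\|\sum_{i=1}^kr_i\xi_{t_i}\Big\|
\le8C\log(n+1)\,k^{-1/q}.$$

Choose $k=O((\delta^{-1}\log(n+1))^q)$ so that the right side is at most δ. Let $Z_0$ be the set of all points $z_{S,v}$ for this $k$. It depends on neither $\bar x$ nor μ.

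For some sample $S$, the supremum above is at most δ. Choose $v$ with $|v_i-b_{t_i}(\bar x)|\le\delta$ for all $i$. Then $z_{S,v}$ exists and $d_{t_i}(z_{S,v})\le2\delta$. We have shown that for every μ there is $z\in Z_0$ with

$$\sum_t\mu_td_t(z)\le3\delta .$$

By the minimax theorem, there is a probability ν on $Z_0$ with $\mathbb E_{z\sim\nu}\,d_t(z)\le3\delta$ for every $t$.

Draw $k'=\lceil2\delta^{-2}\ln(2|I|)\rceil$ independent points from ν. By Hoeffding's inequality, the empirical mean of $d_t$ exceeds $4\delta$ with probability at most $1/(2|I|)$. So, for some outcome, all these means are at most $4\delta=\alpha$. Since each $d_t$ is convex, the average $z$ of the drawn points satisfies $\rho(z,\bar x)\le\alpha$.

The averages of $k'$ points of $Z_0$ therefore form an α-net. Their number is at most $(|I|(4/\delta+1))^{kk'}$, which gives the stated time. ∎

**Proposition 3.2.2.** *If $\dim E<\infty$, then for $E$-instances an α-net can be constructed in time $(L/\eta)^{C}$, where $C$ depends only on $\dim E$.*

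*Proof.* Restrict the linear parts of the $b_t$ to the span of $X-X$. By (2), they span a space of dimension $k\le\dim E$. If $k=0$, any single point of $P$ is a net.

Otherwise, choose by enumeration a list $S=(t_1,\dots,t_k)$ whose determinant, in some basis of this space, has the largest absolute value. By Cramer's rule, each restricted linear part is a combination of the chosen ones with coefficients in $[-1,1]$. Hence

$$\rho(x,x')\le k\max_i|b_{t_i}(x)-b_{t_i}(x')|\qquad(x,x'\in P).$$

With $\delta=\alpha/(2k)$, the at most $(4/\delta+1)^k$ points $z_{S,v}$ form an α-net. ∎

These two propositions prove Theorem 2.2.1(iii) and (i).

### 3.3. The Simplex and the Euclidean Ball

In these two cases we replace the tree by the multiplicative weights update [3] and the perceptron update. A run alternately tests the current point $z$, draws φ, and updates $z$. As in [7], the run is repeated many times so that one repetition has only good draws.

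**Proposition 3.3.1.** *The upper bounds in Theorem 2.2.2 hold.*

*Proof.* Let $x^*$ be an exact point.

(i) Start at the barycenter of $\Delta_n$. Let $\varphi_l\in[-2,2]$ be the value of φ at the $l$th vertex, put $\kappa=\alpha/8$, and update by

$$z_l\leftarrow z_l\,\frac{1+\kappa\varphi_l}{1+\kappa\varphi(z)} .$$

The relative entropy $\sum_lx_l^*\ln(x_l^*/z_l)$ is nonnegative and is initially at most $\ln n$. We have $a-a^2\le\ln(1+a)\le a$ for $|a|\le1/2$. So a good draw decreases the relative entropy by at least

$$\kappa\big(\varphi(x^*)-\varphi(z)\big)-4\kappa^2\ge\alpha^2/16 .$$

Thus the first $D=\lfloor16\alpha^{-2}\ln n\rfloor+1$ draws cannot all be good. A run limited to $D$ rounds in which every draw is good must therefore end with a successful test. By (G), $n^{O(\chi(\eta))}\eta^{-O(1)}$ runs suffice.

Each $z_l$ is proportional to a product of at most $D$ factors of length $\Lambda^{O(1)}$. Hence a run takes time $(L/\eta)^{O(1)}$.

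(ii) Start at $z=0$ and update by $z\leftarrow z+\alpha\nabla\varphi$. Since $\|\nabla\varphi\|_2\le1$, a good draw decreases $\|z-x^*\|_2^2$ by at least $2\alpha^2-\alpha^2=\alpha^2$. This quantity is initially at most 1. The same argument now applies with $D=\alpha^{-2}+1$. ∎

## 4. The Lower Bounds

### 4.1. Coupling Constraints That Force Rounding

Fix any rational $\varepsilon>0$. Let $\mathcal T$ be a finite family of affine functions on a polytope $X$, and let $0<\gamma\le\theta\le1$. Give the follower one action $e_0$, and one action $e_\tau$ for each $\tau\in\mathcal T$. Put $f_1=0$ and

$$f_2(x,e_0)=0,\qquad f_2(x,e_\tau)=\varepsilon\Big(1+\gamma-\frac\gamma\theta\,\tau(x)\Big).$$

For each $\tau\in\mathcal T$ introduce the coupling constraint

$$h_\tau(x,y)=\tfrac12\Big(y_\tau\big(1+\gamma-\gamma\tau(x)\big)-1\Big).$$

At a pure action, $h_\tau$ equals either $\gamma(1-\tau(x))/2$ or $-1/2$. Call this problem $\Gamma(X,\mathcal T,\gamma,\theta)$.

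**Lemma 4.1.1.** *Let $x\in X$.*

(i) *If $\tau(x)\in\{0,1\}$ for all τ, then $x\in K_\varepsilon$.*

(ii) *If $u(x,\varepsilon)\le\gamma/16$ and $\tau(x)\le\theta/\gamma$ for all τ, then each τ satisfies $\tau(x)<\theta$ or $\tau(x)\ge7/8$.*

*Proof.* In both cases all values $f_2(x,e_\tau)$ are nonnegative, so the follower's optimal value is 0.

(i) Let $y\in M_2(x,\varepsilon)$. If $\tau(x)=1$, then $2h_\tau(x,y)=y_\tau-1\le0$. If $\tau(x)=0$, then $y_\tau(1+\gamma)\varepsilon\le f_2(x,y)\le\varepsilon$, and again $h_\tau(x,y)\le0$.

(ii) If $\tau(x)\ge\theta$, then $e_\tau\in M_2(x,\varepsilon)$. Therefore $\gamma(1-\tau(x))/2\le\gamma/16$. ∎

Let ψ be a 3-SAT formula with $N$ variables. After removing repetitions it has $O(N^3)$ clauses. Divide the variables into $k$ blocks of β variables each, adding unused variables if necessary, and put $B=2^\beta$.

Let $Q$ be the polytope of arrays $\pi=(\pi_{i\sigma})$, with $1\le i\le k$ and $\sigma\in\{0,1\}^\beta$, defined by two conditions:

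- Each $(\pi_{i\sigma})_\sigma$ is a probability vector.
- For each clause, $\sum\pi_{i\sigma}\ge1$, where the sum runs over the pairs $(i,\sigma)$ such that assigning σ to block $i$ makes a literal of the clause true.

**Lemma 4.1.2.** *If ψ is satisfiable, then $Q$ has a point with all coordinates in $\{0,1\}$. If $\pi\in Q$ and $\pi_{i\sigma_i}>3/4$ for every $i$, then $(\sigma_1,\dots,\sigma_k)$ satisfies ψ.*

*Proof.* For the first assertion, take the indicator array of a satisfying assignment. For the second, suppose that a clause is false. It involves at most three blocks, and each contributes less than $1/4$ to its sum. This contradicts $\pi\in Q$. ∎

In each reduction below, a satisfiable formula gives $K_\varepsilon\ne\emptyset$, and every η-solution yields a satisfying assignment. To decide ψ, we run the supposed scheme for its allotted time, decode the output and check the assignment. Its behavior when $K_\varepsilon=\emptyset$ is therefore irrelevant.

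### 4.2. The Converse Statements

**Proposition 4.2.1.** *Under* (ETH), *the three converse statements in Theorem 2.2.1 hold.*

*Proof.* Order $\{0,1\}^\beta$ lexicographically. Take $X=Q$, $\theta=1/8$, and let $\mathcal T$ consist of the partial sums

$$\tau_{i\sigma}(\pi)=\sum_{\sigma'\le\sigma}\pi_{i\sigma'}\in[0,1].$$

Let $\gamma\le1/8$ and $\eta=\gamma/16$, and consider $\Gamma(Q,\mathcal T,\gamma,\theta)$. If ψ is satisfiable, the two lemmas show that $K_\varepsilon\neq\emptyset$.

At an η-solution, each partial sum is less than $1/8$ or at least $7/8$, and the last one in each block equals 1. Let $\sigma_i$ be the first index with $\tau_{i\sigma_i}\ge7/8$. Then $\pi_{i\sigma_i}>3/4$, so we obtain a satisfying assignment.

It remains to choose $k$, β, γ and an affine map $T$ with $T(Q)\subset B_E$ such that

$$\tfrac\gamma2\,|\tau(\pi)-\tau(\pi')|\le\|T\pi-T\pi'\|\qquad(\tau\in\mathcal T,\ \ \pi,\pi'\in Q). \tag{4}$$

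This is condition $(A_E)$ for our problem.

*First case: $E$ is infinite dimensional.* Take $\beta=1$ and $k=N$. The only partial sums that can be nonconstant on $Q$ are the $\pi_{i0}$. An Auerbach basis of an $N$-dimensional subspace consists of unit vectors $z_i$ with $\|\sum a_iz_i\|\ge\max|a_i|$. The map

$$T\pi=\frac1N\sum_i\pi_{i0}z_i$$

satisfies (4) with $\gamma=1/(8N)$. Both $L$ and $1/\eta$ are polynomial in $N$. A scheme with time $(L/\eta)^{O(1)}$ would decide 3-SAT in randomized polynomial time.

*Second case: $E$ is not superreflexive.* Fix $k$ and take $\beta=\lceil N/k\rceil$. Apply $(B_2)$ with $kB$ vectors, indexed by the pairs $(i,\sigma)$ in lexicographic order. Put

$$T\pi=\frac1k\sum_{i,\sigma}\pi_{i\sigma}z_{i\sigma}.$$

For $\pi\in Q$ we have $T\pi\in B_E$ and

$$\xi_{i\sigma}(T\pi)=\frac{i-1+\tau_{i\sigma}(\pi)}{2k}.$$

Hence (4) holds with $\gamma=1/(8k)$. The accuracy $\eta=1/(128k)$ does not depend on $N$, and $L\le N^{O(1)}2^{3N/k}$.

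A scheme with time $F(\eta)L^C$, where $C\ge1$, would decide ψ in time $N^{O(1)}2^{3CN/k}$. For $k>3C/\delta_0$ this contradicts (ETH).

*Third case: $E$ has no finite cotype.* Take $\beta=1$, $k=N$, and the vectors given by $(B_4)$. The map $T\pi=\sum_i\pi_{i0}z_i$ sends $Q$ into $B_E$ and satisfies (4) with $\gamma=1/8$. Here $L=N^{O(1)}$, so finding a $1/128$-solution is NP-hard. A quasi-polynomial scheme would contradict (ETH). ∎

This completes the proof of Theorem 2.2.1.

### 4.3. Optimality of the Exponents

**Proposition 4.3.1.** *Under* (ETH), *the lower bound in Theorem 2.2.2*(ii) *holds.*

*Proof.* Let β be the least positive integer with $\beta4^\beta\ge N$. Put $k=4^\beta$, $\gamma=\theta=2^{-\beta}$ and $\eta=\gamma/16$. Take $X=\gamma Q$, and let $\mathcal T$ consist of the functions $x_{i\sigma}/\gamma$.

Every $\pi\in Q$ has $\|\pi\|_2\le\sqrt k=1/\gamma$, so $X$ lies in the Euclidean unit ball. The leader's functions have gradients of norm at most $1/2$. If ψ is satisfiable, then $K_\varepsilon\ne\emptyset$.

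Let $x=\gamma\pi$ be an η-solution. Each block has an index $\sigma_i$ with $\pi_{i\sigma_i}\ge1/B=\theta$. By Lemma 4.1.1, $\pi_{i\sigma_i}\ge7/8$, and Lemma 4.1.2 gives a satisfying assignment.

Since $L=N^{O(1)}$ and $\chi(\eta)=O(\beta4^\beta)=O(N)$, the supposed scheme would decide 3-SAT in time $2^{o(N)}$. ∎

**Proposition 4.3.2.** *Under* (ETH), *the lower bound in Theorem 2.2.2*(i) *holds.*

*Proof.* We store the assignment in a mixed strategy by combining the Hadamard code with the majority random access code [2]. The bias of a majority is also used in the lower bound of [7].

*Parameters.* Fix $\eta\le1/100$ and put

$$d=\Big\lfloor\frac1{768\eta^2}\Big\rfloor,\qquad
\gamma=\frac1d\,\mathbb E|r_1+\dots+r_d|,\qquad
\beta=\Big\lfloor\log_2\frac1{40\eta}\Big\rfloor,\qquad \theta=\frac1B=2^{-\beta}.$$

The sum $r_1+\dots+r_d$ has second moment $d$ and fourth moment at most $3d^2$. Hölder's inequality gives $(3d)^{-1/2}\le\gamma\le d^{-1/2}$. Since $d\ge1/(900\eta^2)$, we obtain

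$$16\eta\le\gamma\le30\eta,\qquad \theta/\gamma\ge4/3. \tag{5}$$

Let $G=\lceil N/(\beta d)\rceil$. Use $k=Gd$ blocks of β variables, indexed by the pairs $i=(g,a)$ with $1\le g\le G$ and $1\le a\le d$.

*The instance.* The leader's pure strategies are the triples

$$(\ell,r,\omega)\in\big(\{0,1\}^\beta\setminus\{0\}\big)\times\{\pm1\}^d\times\{\pm1\}^G,$$

and $X=\Delta_n$ is the set of distributions on them. For $i=(g,a)$ define

$$\pi_{i\sigma}(x)=\frac1B+\Big(1-\frac1B\Big)\frac1\gamma\;\mathbb E_{(\ell,r,\omega)\sim x}\big[\omega_gr_a(-1)^{\sigma\cdot\ell}\big].$$

These affine functions satisfy $|\gamma\pi_{i\sigma}|\le1$ on $X$. Since $\ell\ne0$, they also satisfy $\sum_\sigma\pi_{i\sigma}=1$.

Take $\Gamma(X,\{\pi_{i\sigma}\},\gamma,\theta)$ and add to $g_1$ two families of constraints that do not depend on $y$. The first is

$$\tfrac\gamma2\big(\pi_{i\sigma}(x)-1\big)\le0\qquad\text{for all }i,\sigma. \tag{6}$$

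For the second, consider each clause, the set $A$ of at most three blocks that it involves, and each assignment $(\sigma_i)_{i\in A}$ that falsifies it. Require

$$\frac\gamma2\Big(\frac1{|A|}\sum_{i\in A}\pi_{i\sigma_i}(x)-\frac23\Big)\le0. \tag{7}$$

All the leader's functions are bounded by 1 in absolute value.

*A satisfying assignment gives a feasible point.* Let $(\sigma_i)$ satisfy ψ. Draw $\ell$ and $r$ independently and uniformly, and put

$$v_i=(-1)^{\sigma_i\cdot\ell},\qquad \omega_g=\operatorname{sign}\sum_{a=1}^d r_av_{(g,a)},$$

with $\operatorname{sign}0=1$. Let $x$ be the law of $(\ell,r,\omega)$.

Given $\ell$ and $g$, the products $r_av_{(g,a)}$ are independent uniform signs. By symmetry in $a$,

$$\mathbb E[\omega_gr_a\mid\ell]=\gamma\,v_{(g,a)} .$$

The mean of $(-1)^{(\sigma+\sigma_i)\cdot\ell}$ over $\ell\ne0$ is 1 if $\sigma=\sigma_i$, and $-1/(B-1)$ otherwise. Hence $\pi_{i\sigma}(x)=1$ for $\sigma=\sigma_i$, and $\pi_{i\sigma}(x)=0$ otherwise. Constraints (6) and (7) hold, and Lemma 4.1.1(i) gives $x\in K_\varepsilon$.

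*An η-solution gives a satisfying assignment.* Let $x$ be an η-solution. By (5) and (6), $\pi_{i\sigma}(x)\le9/8\le\theta/\gamma$ for all $i,\sigma$, so Lemma 4.1.1(ii) applies. In each block choose $\sigma_i$ with $\pi_{i\sigma_i}(x)\ge1/B$. Then $\pi_{i\sigma_i}(x)\ge7/8$. If this assignment falsified a clause, (5) and (7) would give $7/8\le2/3+1/8$, which is false.

*Running time.* We have $n=(B-1)2^{d+G}$. For fixed η, the length of the instance and the time needed to build it are at most $N^{O(1)}2^{2N/(\beta d)}$. Moreover, $\beta d\ge c_1\chi(\eta)$ for an absolute constant $c_1>0$.

Take $c=c_1\delta_0/4$, and take $\eta_0\le1/100$ so small that $c\chi(\eta_0)\ge1$. For $\eta\le\eta_0$, an algorithm with time $O(L^{c\chi(\eta)})$ would decide ψ in time $N^{O(1)}2^{\delta_0N/2}$. This contradicts (ETH). ∎

This completes the proof of Theorem 2.2.2.

*Remark 4.3.1.* We have not characterized the spaces whose instances can be solved in polynomial time for each fixed η. Under (ETH), Theorem 2.2.1 places this class between the superreflexive spaces and the spaces of finite cotype. We also make no claim for lower level constraints that depend on $x$, or for a follower whose pure actions cannot be listed.
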